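# Search-and-Mix Is Optimal for Mixing Problems under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The search-and-mix paradigm reduces the analysis of a given approximate Nash equilibrium algorithm to a small optimization problem. We show that a program of the same kind can determine what *every* polynomial-time algorithm can achieve. Consider minimizing, over a fixed number of mixed strategies, a fixed objective built from multilinear forms by monotone piecewise-linear gates and by maxima, minima and averages over indices. Each form has its own input coefficients in $[0,1]$. To every such objective we attach a computable curve $\Gamma$. For each fixed $\delta>0$, a polynomial-time search-and-mix algorithm, randomized if averages occur, attains value $\Gamma(\mathrm{OPT})+\delta$. Under the Exponential Time Hypothesis (its randomized version, for randomized algorithms), separating $\mathrm{OPT}\le c+\delta$ from $\mathrm{OPT}\ge\Gamma(c)-\delta$ needs quasi-polynomial time.

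We also determine, under the same hypothesis, the approximability of the mixing problem of Deng, Li and Li. If the given strategies can be mixed into an exact Nash equilibrium, the threshold for the regret of an efficiently computable mixture is $(3-\sqrt5)/2\approx0.382$.

## 1 Introduction

An automatic analysis certifies the guarantee of one algorithm. A designer also wants to know whether a better algorithm exists. For constraint satisfaction, Raghavendra [22] answered both questions with one object: under the Unique Games Conjecture, the integrality gap of a canonical relaxation is the polynomial-time threshold. We prove a theorem of this form for optimization over mixed strategies.

Our starting point is the work of Deng, Li and Li [14]. They view an algorithm for approximate Nash equilibria as a *search* for some strategies followed by a *mixing* of them, and they compute its guarantee by a fixed-size max–min program. They also isolate the *mixing problem*: given a bimatrix game and a list of strategies for each player, find the mixture with the least maximum regret $f$. They solve it exactly for very short lists and propose its approximate version as a counterpart of SAT for equilibrium computation.

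We find the approximation threshold of this problem and of a large class around it. Table 1 gives examples. Throughout,
$$\theta=\frac{3-\sqrt5}{2},\qquad\text{so that}\qquad(1-\theta)^2=\theta .$$

| Objective to minimize | Threshold when the optimum is $c$ |
|---|---|
| Regret $f$ in the mixing problem | $c+\theta(1-c)$ |
| $\max\{x^{\mathsf T}Ax,\ \max_j(Bx)_j\}$ | $c+\theta(1-c)$ |
| $\max\{T(x,x,x),\ \max_j(Bx)_j\}$ | $(1+c)/2$ |
| $\max\{\operatorname{avg}_j\min_l T_{jl}(x),\ \max_j(Bx)_j\}$ | $(1+c)/2$ |
| $\max_j\min\{(Ax)_j,(Bx)_j\}$ | $c$ (an approximation scheme) |
| $\max_j\min_l T_{jl}(x)$ | $1$ (no nontrivial guarantee) |

*Table 1: Polynomial-time thresholds under the (randomized) Exponential Time Hypothesis, up to arbitrarily small additive constants in the optimum and in the guarantee. Here $x$ is a probability vector and all coefficients lie in $[0,1]$.*

### 1.1 Related work

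For unconstrained bimatrix games, polynomial-time algorithms reach regret $1/3+\delta$ [11] and, more recently, about $0.30954+\delta$ [18]. Under an exponential time hypothesis for PPAD, some small constant regret requires quasi-polynomial time [23].

The mixing problem contains the problem of finding an equilibrium inside given supports, which is NP-hard [16]. For constrained *approximate* equilibria, Austrin, Braverman and Chlamtáč [4] proved a sharp threshold of $1/2$ for near-optimal welfare, assuming that hidden cliques are hard to find. Braverman, Ko and Weinstein [8] obtained hardness at a small constant from the Exponential Time Hypothesis (ETH), using birthday repetition [1].

The closest lower bound to ours is by Deligkas, Fearnley and Savani [13]. It covers every regret below $1/8$ for several constrained problems, including a restriction on one player's support. Like theirs, our reduction combines a two-prover game with few questions [5] and a test that catches concentrated strategies [2, 15].

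The sampling method of Lipton, Markakis and Mehta [19] gives quasi-polynomial approximation schemes for broad classes of polynomial problems [6, 7, 12]. A single polynomial of fixed degree has a polynomial-time scheme over the simplex [10]. We know of no earlier result that gives the exact polynomial-time threshold for a general class of these problems.

### 1.2 The traditional approach

The prototype of our algorithm is due to Daskalakis, Mehta and Papadimitriou [9].

**Example 1.1.** Guess a constant-size sample of each player's equilibrium strategy. The samples reproduce the equilibrium payoffs, but they may admit very profitable deviations. By linear programming, find a second strategy for each player that admits no such deviation and has the right payoffs against the opponent's sample. The two new strategies may still do badly against each other.

Now give the samples weight $p$. The first defect has weight $p$ and the second has weight $(1-p)^2$. They balance at $p=\theta$.

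For unconstrained games this guarantee was soon beaten, and its two defects may look like accidents of the method.

### 1.3 The new approach

We show that both defects are unavoidable when the output must be a mixture of given strategies. We also identify the corresponding defects for every objective in our class.

Our search phase produces two strategies per variable. One is a *sample* of an optimal strategy. The other is *learned* by multiplicative weights, with the feedback guessed. Learning takes $O(\log n)$ rounds and each guess is right with constant probability, so polynomially many attempts suffice. The syntax of the objective says which combinations of the two strategies keep each form from increasing. Charging every other combination the worst value gives a max–min program.

For the lower bound, we turn any feasible point of this program into a reduction from 3SAT. If the formula is unsatisfiable, every strategy splits into a concentrated part and a spread part. The concentrated part suffers the defects of a sample, and the spread part suffers those of a learned strategy. Hence no solution beats the best mixture allowed by the program.

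### 1.4 Main contributions

- We give one search-and-mix algorithm for all objectives in Definition 3.1, with a matching lower bound under (randomized) ETH (Theorem 3.5).
- The threshold can be computed from the objective. Without averages, it is the value of a fixed-size program (Proposition 3.6).
- Under ETH, the mixing problem has threshold $c+\theta(1-c)$, even if the given strategies are pure (Theorem 6.1). For $c=0$, the hard instances contain an exact equilibrium.

Our lower bound treats the coefficients of different forms as separate inputs. It therefore does not determine the threshold for unconstrained Nash equilibria, where one matrix describes both payoffs and deviations.

### 1.5 Organization

Section 2 fixes notation. Section 3 defines the class and states the main theorem. Section 4 gives the algorithm and Section 5 the lower bound. Section 6 treats the mixing problem, and Section 7 concludes. Appendix A contains two deferred proofs.

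## 2 Preliminaries

**Simplices and forms.** Let $[n]=\{1,\dots,n\}$, and let $\Delta(S)$ be the set of probability distributions on a finite set $S$. A tensor $T:S_1\times\dots\times S_d\to[0,1]$ defines the multilinear form
$$T(y_1,\dots,y_d)=\mathbb E\,T(w_1,\dots,w_d),$$
where the $w_r\sim y_r$ are independent. All inputs are rational.

**Games and the mixing problem.** For $R,C\in[0,1]^{n\times n}$, put
$$f_R(x,y)=\max_j(Ry)_j-x^{\mathsf T}Ry,\qquad f_C(x,y)=\max_j(C^{\mathsf T}x)_j-x^{\mathsf T}Cy,$$
and $f=\max\{f_R,f_C\}$. In the mixing problem we are also given strategies $x^1,\dots,x^s$ and $y^1,\dots,y^t$. We minimize $f(x(\alpha),y(\beta))$ over $\alpha\in\Delta([s])$ and $\beta\in\Delta([t])$, where $x(\alpha)=\sum_l\alpha_lx^l$ and $y(\beta)=\sum_l\beta_ly^l$. The minimum is denoted by $f^*$.

**Hardness assumptions.** ETH says that 3SAT on $m$ variables has no deterministic $2^{o(m)}$-time algorithm. By sparsification, one may assume $O(m)$ clauses [17].

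We say that a problem of size $n$ *needs quasi-polynomial time* if, for every $\kappa\in(0,1)$, it has no algorithm with running time $n^{O((\log n)^{1-\kappa})}$. Under ETH, this follows from a reduction from sparse 3SAT that runs in time $2^{m^{1/2+o(1)}}$. Our reductions are deterministic, so under randomized ETH they also exclude bounded-error algorithms.

## 3 The threshold of an objective

**Definition 3.1 (Objectives).** An *objective* $F$ in variables $x_1,\dots,x_k$ is a finite rooted tree with three kinds of nodes.

- A *leaf* has $d\ge0$ slots. Slot $r$ is assigned a variable $x_{i(r)}$, and variables may repeat.
- A *gate* applies a function $\varphi:[0,1]^e\to[0,1]$ to its $e$ children. This function is nondecreasing in each argument and is built from rational affine functions by finitely many maxima and minima.
- A *quantifier* is one of Max, Min and Avg, and has one child.

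An *instance of size $n$* gives each variable a set of actions and each quantifier a set of indices, all nonempty and of size at most $n$. A *context* $J$ of a node is a choice of index at every quantifier above it. The instance supplies a tensor $T_{\ell,J}$ with entries in $[0,1]$ for every leaf $\ell$ and context $J$.

At a profile $x$ of distributions over the actions, the leaf has value $T_{\ell,J}(x)=T_{\ell,J}(x_{i(1)},\dots,x_{i(d)})$. A quantifier takes the maximum, minimum or uniform average over its index. We write $F_{v,J}(x)$ for the value of node $v$ in context $J$, and $F(x)$ for the value of the root. Finally, $\mathrm{OPT}=\min_xF(x)$.

The tree is fixed and the instance is the input. A gate that takes the maximum of its children is not a Max node.

**Example 3.2 (The mixing problem).** Take the variables $\alpha,\beta$ and the four terms
$$M_R=\operatorname{Max}_j(Ry(\beta))_j,\qquad B_R=1-x(\alpha)^{\mathsf T}Ry(\beta),$$
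$$M_C=\operatorname{Max}_j(C^{\mathsf T}x(\alpha))_j,\qquad B_C=1-x(\alpha)^{\mathsf T}Cy(\beta).$$
The leaves are linear or bilinear, with coefficients in $[0,1]$. The gate $\frac12\max\{M_R+B_R,\,M_C+B_C\}$ gives $F=(1+f)/2$.

Call a Min node *inner* if it lies below a Max or Avg node, and *outer* otherwise.

**Definition 3.3 (Risk).** A *marking* of a leaf labels each slot *sampled* or *learned*. It is *unsafe* if at least one of the following holds, and *safe* otherwise.

- (U1) Two slots are learned.
- (U2) Some slot is sampled, and the leaf lies below a Max node.
- (U3) Some slot is learned, and the leaf lies below an inner Min node.

For $p\in[0,1]^k$, let $P_p$ be the distribution that independently marks each slot $r$ as sampled with probability $p_{i(r)}$. The *risk* $\rho_\ell(p)$ is the $P_p$-probability of an unsafe marking of $\ell$.

A *scalar instance* $a$ has index sets as above, but a number $a_{\ell,J}\in[0,1]$ in place of each tensor. We denote its values by $F_{v,J}[a]$ and $F[a]$. Let $c_0$ be the value of the root when all these numbers are zero.

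**Definition 3.4 (Threshold curve).** Let $a^p$ be the scalar instance
$$a^p_{\ell,J}=a_{\ell,J}+\rho_\ell(p)(1-a_{\ell,J}).$$
For $c\ge c_0$, define
$$\Gamma_F(c)=\sup_{a:\,F[a]\le c}\ \min_{p\in[0,1]^k}F[a^p],\tag{1}$$
where $a$ ranges over scalar instances of all sizes.

**Theorem 3.5.** *Fix an objective $F$ and a constant $\delta>0$.*

1. *A randomized polynomial-time algorithm finds, with probability at least $2/3$, a profile with $F(x)\le\Gamma_F(\mathrm{OPT})+\delta$. If $F$ has no Avg node, the algorithm can be made deterministic.*
2. *Assume ETH. For every constant $c\ge c_0$ with $c+\delta<\Gamma_F(c)-\delta$, distinguishing $\mathrm{OPT}\le c+\delta$ from $\mathrm{OPT}\ge\Gamma_F(c)-\delta$ needs quasi-polynomial time.*

The curve can be evaluated automatically. A *point instance* is a scalar instance whose index sets are singletons, so it has one number per leaf. For point instances, write $b\preceq a$ if two conditions hold. First, $b$ and $a$ agree at all leaves below no Max node. Second, $F_v[b]\le F_v[a]$ at every topmost Max node $v$.

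**Proposition 3.6.**

1. *The curve $\Gamma_F$ is nondecreasing and right-continuous. Given $F$ and a rational $c\ge c_0$, one can compute $\Gamma_F(c)$ to any accuracy.*
2. *If $F$ has no Avg node, then, with $a$ and $b$ ranging over point instances,*
$$\Gamma_F(c)=\sup_{a:\,F[a]\le c}\ \min_p\ \max_{b\preceq a}F[b^p].$$

The proof is in Appendix A.1. By right-continuity, the two parts of Theorem 3.5 meet as $\delta\to0$. Often the curve has a closed form.

**Corollary 3.7.** *If every gate takes the maximum of its children, then for $c\in[0,1]$,*
$$\Gamma_F(c)=c+(1-c)\min_p\max_\ell\rho_\ell(p).$$

*Proof.* Fix $p$ and let $\rho=\max_\ell\rho_\ell(p)$. The map $y\mapsto y+\rho(1-y)$ commutes with maxima, minima and averages. Hence $F[a]\le c$ implies $F[a^p]\le c+\rho(1-c)$. Equality holds when all entries of $a$ equal $c$. ∎

In rows 2–4 of Table 1, the leaf $(Bx)_j$ has risk $p$. The other leaf has risk $(1-p)^2$, $1-3p^2+2p^3$ and $1-p$, respectively. In row 6 the risk is always $1$. The corollary gives these four rows. In row 5 both risks vanish at $p=0$, so (1) gives $\Gamma_F(c)=c$.

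In the next two sections, $D\ge2$ bounds the number of nodes of $F$ and the number of slots of each leaf. Each gate $\varphi$ has an integer Lipschitz constant $L_\varphi\ge1$ in the sup norm, and $\Lambda$ is the product of these constants over all gates. By monotonicity,
$$\varphi(y)-\varphi(y')\le L_\varphi\max_l\,(y_l-y'_l)_+ .\tag{2}$$

## 4 The search-and-mix algorithm

We prove the first part of Theorem 3.5. Assume that $\delta\in(0,1)$ is rational, and set
$$Q=\Big\lceil\frac{3\Lambda D}{\delta}\Big\rceil,\quad \tau=\Big\lceil\frac{18\Lambda^2D^4}{\delta^2}\Big\rceil,\quad \gamma=\frac{\delta}{3\cdot2^D\Lambda},\quad \pi=\Big(\frac\gamma D\Big)^D,\quad K=\Big\lceil\frac{4k\log_2n}{\gamma^2}\Big\rceil+1.$$

**Algorithm 1.**

*Search phase.* Enumerate all choices of

- a profile $u$ in which each $u_i$ is an average of $\tau$ point masses,
- a vector $p\in\{0,1/Q,\dots,1\}^k$, and
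- an index $j_v$ for every outer Min node $v$.

For each choice, make $\lceil2\pi^{-K}\rceil$ independent runs. A run starts with uniform strategies $z_1,\dots,z_k$ and performs $K$ rounds of the following steps.

1. Record the mixture $x$ given by $x_i=p_iu_i+(1-p_i)z_i$.
2. Walk down from the root.
   - At a gate, take a uniformly random child.
   - At an Avg node, take a uniformly random index.
   - At a Max node, take an index that attains the maximum at $x$.
   - At an outer Min node $v$, take $j_v$.
   - At an inner Min node or a leaf without slots, end the round.
3. At the leaf $\ell$ and context $J$ reached, pick a uniformly random slot $r$, and let $i=i(r)$. Substitute $u$ into all other slots of $T_{\ell,J}$. This leaves a vector $\xi$ with entries in $[0,1]$.
4. Multiply each $z_i(w)$ by $1-\gamma\xi(w)/2$, and normalize $z_i$.

*Mixing phase.* Output the recorded mixture with the least value of $F$.

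The enumeration has size $n^{O(1)}$, and $\pi^{-K}=n^{O(1)}$. Each $z_i$ is a normalized product of at most $K$ vectors of polynomial bit length. So the running time is polynomial.

For the analysis, fix an optimal profile $x^*$. Let $a$ be the scalar instance $a_{\ell,J}=T_{\ell,J}(x^*)$, so that $F[a]=\mathrm{OPT}$.

**Step 1: Choose the mixing coefficients.** Coupling the markings shows that each $\rho_\ell$ is $D$-Lipschitz in the sup norm. Hence $F[a^p]$ is $\Lambda D$-Lipschitz in $p$. By (1), some grid point $p$ satisfies
$$F[a^p]\le\Gamma_F(\mathrm{OPT})+\delta/3.\tag{3}$$
Fix this $p$.

**Step 2: Choose the samples.** For a marking $\mu$, let $T_{\ell,J}(\mu;u,z)$ be the value of the form with $u$ in the sampled slots and $z$ in the learned slots. Define a scalar instance $b$, depending on $u$, by
$$b_{\ell,J}=\rho_\ell(p)+\sum_{\mu\text{ safe}}P_p(\mu)\,T_{\ell,J}(\mu;u,x^*).$$
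Replacing $u$ by $x^*$ in this formula gives $a^p$.

**Lemma 4.1.** *Some enumerated profile $u$ satisfies $F[b]\le F[a^p]+\delta/3$.*

*Proof.* Let $u_i$ be the empirical distribution of $\tau$ independent draws from $x_i^*$, independently for each $i$.

The value $T_{\ell,J}(\mu;u,x^*)$ is an average over tuples of sample positions, with one position per sampled slot. Two random such tuples have all their positions distinct, except with probability at most $2D^2/\tau$. When the positions are distinct, the two terms are independent and both have mean $a_{\ell,J}$. Therefore
$$\mathbb E\big(T_{\ell,J}(\mu;u,x^*)-a_{\ell,J}\big)^2\le2D^2/\tau .$$

Put $e_v=\max_J\mathbb E\,(F_{v,J}[b]-F_{v,J}[a^p])_+$. We bound $e_v$ from the leaves upward.

- At a leaf, $e_v\le D\sqrt{2/\tau}$.
- At a Max node, $e_v=0$. Indeed, by (U2), no safe marking below it has a sampled slot, so $b=a^p$ there.
- At an Avg node, $e_v$ is at most that of the child, by convexity.
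- At a Min node the same bound holds. Use an index that attains the minimum for $a^p$; it does not depend on the samples.
- At a gate, $e_v$ is at most $L_\varphi$ times the sum over the children, by (2).

At the root this gives $e_v\le\Lambda D^2\sqrt{2/\tau}\le\delta/3$. ∎

Fix such a $u$. Working down from the root, let $j_v$ attain the minimum for $b$ at each outer Min node $v$. Only gates and outer Min nodes lie above $v$, so the earlier choices determine its context.

**Step 3: Find a mistake of the learned strategies.**

**Lemma 4.2.** *Suppose that the mixture $x$ of a round satisfies $F(x)>F[b]+\delta/3$. Then, with probability at least $\pi$, the round produces $i$ and $\xi$ with $\xi\cdot(z_i-x_i^*)\ge\gamma$.*

*Proof.* Call $G(v,J)=F_{v,J}(x)-F_{v,J}[b]$ the *gap*. Expand a leaf by multilinearity and bound each unsafe term by $1$. This gives
$$G(\ell,J)\le\sum_{\mu\text{ safe}}P_p(\mu)\big(T_{\ell,J}(\mu;u,z)-T_{\ell,J}(\mu;u,x^*)\big).\tag{4}$$
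Below an inner Min node, safe markings have no learned slot, by (U3). There the right side of (4) is zero. By monotonicity, an inner Min node never has a positive gap.

Suppose the walk is at a node with gap $G>0$.

- At a gate, some child has gap at least $G/L_\varphi$, by (2).
- At a Max node, the chosen index attains the maximum for $x$, so its gap is at least $G$.
- At an outer Min node, $j_v$ attains the minimum for $b$, so its gap is at least $G$.
- At an Avg node, the gaps are at most $1$ and have mean $G$. So at least a $G/2$ fraction of the indices have gap at least $G/2$.

Along such favorable choices the gap stays at least $(\delta/3)/(2^D\Lambda)=\gamma$. The walk therefore reaches a leaf with gap at least $\gamma$.

By (4), some safe marking of this leaf has a difference of at least $\gamma$. This marking has a learned slot, and by (U1) it has exactly one. If the algorithm picks that slot, the difference is $\xi\cdot(z_i-x_i^*)$. The walk makes at most $D$ choices, and each is favorable with probability at least $\gamma/D$. ∎

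**Step 4: Bound the number of mistakes.** We use the standard potential argument for multiplicative weights [3]. The potential $\sum_i\mathrm{KL}(x_i^*\,\|\,z_i)$ is nonnegative and starts at no more than $k\ln n$. Since $-\ln(1-y)\le y+y^2$ on $[0,1/2]$, an update as in Lemma 4.2 changes it by
$$\ln\Big(1-\frac\gamma2\,\xi\cdot z_i\Big)-\sum_wx_i^*(w)\ln\Big(1-\frac\gamma2\,\xi(w)\Big)\le-\frac\gamma2\,\xi\cdot(z_i-x_i^*)+\frac{\gamma^2}4\le-\frac{\gamma^2}4.$$
This cannot happen in all $K$ rounds.

Whatever the past, a round either records a mixture with $F(x)\le F[b]+\delta/3$, or makes such an update with probability at least $\pi$. So a run records such a mixture with probability at least $\pi^K$. Some run succeeds with probability at least $1-e^{-2}>2/3$. By (3) and Lemma 4.1, the output then satisfies $F(x)\le\Gamma_F(\mathrm{OPT})+\delta$.

Without Avg nodes, a run has at most $D^{DK}=n^{O(1)}$ sequences of random choices, and we can try them all. This proves Theorem 3.5(1). ∎

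## 5 The matching lower bound

### 5.1 Compatible answers

The following form of birthday repetition [1, 5] is proved in Appendix A.2.

**Lemma 5.1.** *Fix $\sigma\in(0,1)$. From a 3SAT formula with $m$ variables and $O(m)$ clauses, one can construct in time $2^{m^{1/2+o(1)}}$ a set $W$ and a symmetric relation $\sim$ on it. The set $W$ is partitioned into $N=m^{1/2+o(1)}$ nonempty blocks $W_1,\dots,W_N$, and the following hold.*

1. *If the formula is satisfiable, there are $w_h^*\in W_h$ with $w_h^*\sim w_{h'}^*$ for all $h,h'\in[N]$.*
2. *Otherwise, for any choices $w_h,w_h'\in W_h$, at most $\sigma N^2$ pairs $(h,h')$ satisfy $w_h\sim w'_{h'}$.*

We call related elements *compatible*. Fix $\eta\in(0,1)$. For $x\in\Delta(W)$, let
$$H(x)=\{h: x(W_h)>1/(\eta N)\},$$
so that $|H(x)|\le\eta N$. A draw from $x$ is *heavy* if its block is in $H(x)$, and *light* otherwise. Put
$$\operatorname{acc}_x(h)=\max_{w\in W_h}\ \Pr[\text{a draw from }x\text{ is light and compatible with }w].$$

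**Lemma 5.2.** *Suppose the formula is unsatisfiable, and let $x,y\in\Delta(W)$.*

1. *The average of $\operatorname{acc}_x(h)$ over $h\in[N]$ is at most $\sigma/\eta$.*
2. *Independent draws from $x$ and $y$ are both light and compatible with probability at most $\sigma/\eta^2$.*

*Proof.* Let $w_h$ attain $\operatorname{acc}_x(h)$. Draw $w'_{h'}$ from $x$ conditioned on $W_{h'}$, or choose it arbitrarily if that block has no mass. By Lemma 5.1,
$$\sum_h\operatorname{acc}_x(h)=\sum_h\sum_{h'\notin H(x)}x(W_{h'})\Pr[w_h\sim w'_{h'}]\le\frac{\sigma N^2}{\eta N}.$$
This proves the first claim. The probability in the second claim is at most $\sum_{h\notin H(y)}y(W_h)\operatorname{acc}_x(h)\le\sigma/\eta^2$. ∎

### 5.2 Proof of Theorem 3.5(2)

Fix a scalar instance $a$ with
$$F[a]\le c\qquad\text{and}\qquad\min_pF[a^p]\ge\Gamma_F(c)-\delta/2.$$
We may take it rational, by choosing one with some slack and rounding its entries down. Its size is a constant. Fix a rational $\eta\in(0,1)$ with $\Lambda(D^2+1)\eta\le\delta/2$, and apply Lemma 5.1 with $\sigma=\eta^3/k$.

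**Step 1: Construct the instance.** Every variable has action set $W$. Call a Max or Avg node *first* if no Max or Avg node lies above it. Each index set of $a$ is enlarged by taking its product with further components.

- A first node also chooses a block number $h\in[N]$.
- A Max node also chooses sets $H_1,\dots,H_k\subseteq[N]$, each of size at most $\eta N$.
- An inner Min node also chooses an element $\omega\in W$.

Every inner Min node has exactly one first node above it.

Consider a leaf $\ell$ in an enlarged context whose original indices are $J$. Its tensor entry at $(w_1,\dots,w_d)$ is $a_{\ell,J}$ if all the following tests pass, and $1$ otherwise.

- (T1) The elements $w_r$ and $w_{r'}$ are compatible for all slots $r\ne r'$.
- (T2) For every Max node above $\ell$ and every slot $r$, the block of $w_r$ is outside that node's set $H_{i(r)}$.
- (T3) For every inner Min node above $\ell$ and every slot $r$, that node's $\omega$ lies in $W_h$ and is compatible with $w_r$. Here $h$ is the block chosen at the first node above $\ell$.

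There are at most $2^{kN}$ choices of sets, so the construction takes time $2^{m^{1/2+o(1)}}$.

**Step 2: The satisfiable case.** Let each $x_i$ be uniform on $w_1^*,\dots,w_N^*$. Consider the contexts in which every inner Min node chooses $\omega=w_h^*$. In these, (T1) and (T3) always pass, and (T2) fails with probability at most $D^2\eta$. So each leaf has value at most $a_{\ell,J}+D^2\eta$.

We carry this bound upward. At a Min node, choose the original index that attains the minimum for $a$, together with $\omega=w_h^*$ if the node is inner. At Max and Avg nodes, the bound holds for every index. A gate multiplies the error by at most $L_\varphi$. Thus
$$\mathrm{OPT}\le F[a]+\Lambda D^2\eta\le c+\delta.$$

**Step 3: The unsatisfiable case.** Fix any profile $x$. Let $p_i$ be the probability that a draw from $x_i$ is heavy.

Call a block $h$ *good* if $\operatorname{acc}_{x_i}(h)\le\eta$ for all $i$. By Lemma 5.2 and Markov's inequality, the fraction of blocks that are not good is at most $k\sigma/\eta^2=\eta$. Call a context *admissible* if its first node, if any, chooses a good block, and all its Max nodes choose $H_i=H(x_i)$.

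Take a leaf in an admissible context and draw its arguments from $x$. Mark heavy draws as sampled and light draws as learned. This marking has distribution $P_p$. Each kind of unsafe marking is caught by the corresponding test.

- (U1) holds while (T1) passes with probability at most $\binom D2\eta$, by Lemma 5.2(2).
- If (U2) holds, then (T2) fails.
- (U3) holds while (T3) passes with probability at most $D\eta$. To see this, fix one inner Min node above the leaf. Passing requires its $\omega$ to lie in a good block and to be compatible with a light draw.

So some test fails with probability at least $\rho_\ell(p)-D^2\eta$. The leaf therefore has value at least $a^p_{\ell,J}-D^2\eta$.

We carry this bound upward through admissible contexts.

- At a Min node, and at an Avg node that is not first, every index preserves admissibility.
- At a Max node, choose the original index that attains the maximum for $a^p$ and the sets $H(x_i)$. If the node is first, also choose a good block.
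- At a first Avg node, discard the blocks that are not good. The block is independent of the original index, so this loses at most $\eta$.
- A gate multiplies the error by at most $L_\varphi$.

Each path from the root has at most one first node. Hence
$$F(x)\ge F[a^p]-\Lambda(D^2+1)\eta\ge\Gamma_F(c)-\delta .$$
Since $x$ was arbitrary, the theorem follows. ∎

**Remark 5.3.** The time bound is nearly optimal, by the method of [19]. Take $\tau=O(\log n)$ samples from each $x_i^*$. The mean of each leaf is within $D^2/\tau$ of its value at $x^*$, and one sample changes the leaf by at most $D/\tau$. By the bounded differences inequality and a union bound, some sample makes all leaves accurate in all contexts. Enumeration then finds value $\mathrm{OPT}+\delta$ in time $n^{O(\log n)}$.

## 6 The mixing problem

We return to Example 3.2. Here the hard instances must be games, so we carry out the reduction directly. This also removes the error in the satisfiable case.

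**Theorem 6.1.** *Let $\theta=(3-\sqrt5)/2$.*

1. *For every fixed $\delta>0$, a deterministic polynomial-time algorithm finds a mixture of the given strategies with $f\le f^*+\theta(1-f^*)+\delta$.*
2. *Assume ETH. Fix a rational $c\in[0,1)$ and a constant $\varepsilon$ with $c\le\varepsilon<c+\theta(1-c)$. Distinguishing $f^*\le c$ from $f^*>\varepsilon$ needs quasi-polynomial time, even if the game is symmetric and all given strategies are pure.*

The first part extends the guarantee of [9] to the mixing problem. The second shows that, for this problem, it cannot be improved.

*Proof.* (1) In Example 3.2, the linear leaves have risks $p_1$ and $p_2$, and the bilinear leaves have risk $(1-p_1)(1-p_2)$. At $p_1=p_2=\theta$, all four risks equal $\theta$. The map $y\mapsto y+\theta(1-y)$ commutes with the gate and the Max nodes, so $\Gamma_F(c)\le c+\theta(1-c)$. Apply Theorem 3.5(1) with accuracy $\delta/2$, and use $f=2F-1$.

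(2) Choose a rational $\eta\in(0,1/10)$ with $c+(1-c)(\theta-3\eta)>\varepsilon$, and a rational $a$ within $\eta$ of $1/\sqrt5$. Apply Lemma 5.1 with $\sigma=\eta^3$.

Each player's pure strategies are the elements of $W$ and the sets $H\subseteq[N]$ of size at most $\eta N$. For $w\in W$ and $w'\in W_h$, put
$$R(w,w')=(1-c)\,a\,\mathbf 1[w\sim w'],\qquad R(H,w')=\begin{cases}1,&h\in H,\\ c+(1-c)(a-\eta),&h\notin H.\end{cases}$$
All other entries of $R$ are zero, and $C=R^{\mathsf T}$. The strategies given for mixing are the elements of $W$.

Suppose the formula is satisfiable, and let both players mix uniformly over $w_1^*,\dots,w_N^*$. Each earns $(1-c)a$, and no element of $W$ earns more. A set $H$ earns at most $c+(1-c)(\eta+a-\eta)=c+(1-c)a$. Hence $f^*\le c$.

Suppose the formula is unsatisfiable. Let $x,y\in\Delta(W)$ have heavy probabilities $p$ and $q$. By symmetry, assume $q\ge p$. By Lemma 5.2,
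$$x^{\mathsf T}Ry\le(1-c)\,a\,\big(1-(1-p)(1-q)+\eta\big).$$
The row $H(y)$ earns $c+(1-c)\big(q+(1-q)(a-\eta)\big)$. Subtracting, and using $1-p\ge1-q$, we get
$$f_R(x,y)\ge c+(1-c)\big(q(1-a)+a(1-q)^2-2\eta\big).$$
At $a=1/\sqrt5$ we have the identity
$$q(1-a)+a(1-q)^2=\theta+\frac{(q-\theta)^2}{\sqrt5}.$$
Its left side is $1$-Lipschitz in $a$. Therefore $f(x,y)\ge c+(1-c)(\theta-3\eta)>\varepsilon$. ∎

Deng, Li and Li compare the number of given strategies to the number of variables in SAT, and suggest that it governs the difficulty. A sampling argument in the style of [6, 19], together with Theorem 6.1, makes this quantitative.

**Proposition 6.2.** *Let $S=\max\{s,t,2\}$, and fix a rational $\delta\in(0,\theta)$. A mixture with $f\le f^*+\delta$ can be found in time $S^{O(\log S)}$ times a polynomial in the input length. Under ETH, the exponent cannot be replaced by $O((\log S)^{1-\kappa})$ for any $\kappa\in(0,1)$.*

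*Proof.* Let $\bar R$ and $\bar C$ be the $s\times t$ matrices of payoffs between the given strategies, and let $(\alpha^*,\beta^*)$ be optimal. By Hoeffding's inequality, some average $\hat\alpha$ of $O(\delta^{-2}\log S)$ point masses satisfies
$$\|\bar R^{\mathsf T}(\alpha-\hat\alpha)\|_\infty\le\delta/2,\qquad\|\bar C^{\mathsf T}(\alpha-\hat\alpha)\|_\infty\le\delta/2\tag{5}$$
for $\alpha=\alpha^*$.

For each average $\hat\alpha$ of that many point masses, minimize
$$\max\Big\{\max_j(Ry(\beta))_j-\hat\alpha^{\mathsf T}\bar R\beta,\ \ \max_j(C^{\mathsf T}x(\alpha))_j-\hat\alpha^{\mathsf T}\bar C\beta\Big\}$$
over $\alpha$ and $\beta$, subject to (5). This is a linear program. On its feasible set, its objective is within $\delta/2$ of $f$. So the best solution found has $f\le f^*+\delta$. The lower bound follows from Theorem 6.1(2) with $c=0$ and $\varepsilon=\delta$. ∎

## 7 Conclusion and Discussion

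For every objective in Definition 3.1, mixing a sampled strategy with a learned one is optimal in polynomial time, under (randomized) ETH and up to arbitrarily small constants. One program gives the guarantee, the mixing coefficients and the hard instances. Within this class, design, analysis and the proof of optimality can all be derived from the objective.

Since $\theta>1/3$, mixing given strategies is strictly harder to approximate than the unconstrained Nash problem, under ETH. A general-purpose mixing routine cannot get below $0.382$ merely from the promise that its input strategies can be mixed into an equilibrium.

Algorithm 1 remains valid when several leaves share coefficients, but it may then stop being optimal. In an unconstrained game, for example, every deviation is also a strategy that the algorithm may play. Extending the threshold program to such objectives is open.

## References

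[1] S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. CCC, 2014.

[2] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.

[3] S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

[4] P. Austrin, M. Braverman and E. Chlamtáč. Inapproximability of NP-complete variants of Nash equilibrium. arXiv:1104.3760.

[5] Y. Babichenko, C. Papadimitriou and A. Rubinstein. Can almost everybody be almost happy? arXiv:1504.02411.

[6] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC, 2015.

[7] M. Bernasconi, M. Castiglioni, A. Celli and G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693.

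[8] M. Braverman, Y. K. Ko and O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the Exponential Time Hypothesis. SODA, 2015.

[9] C. Daskalakis, A. Mehta and C. Papadimitriou. Progress in approximate Nash equilibria. EC, 2007.

[10] E. de Klerk, M. Laurent and P. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoretical Computer Science*, 2006.

[11] A. Deligkas, M. Fasoulakis and E. Markakis. A polynomial-time algorithm for 1/3-approximate Nash equilibria in bimatrix games. arXiv:2204.11525.

[12] A. Deligkas, J. Fearnley, T. Melissourgos and P. Spirakis. Approximating the existential theory of the reals. *Journal of Computer and System Sciences*, 2022.

[13] A. Deligkas, J. Fearnley and R. Savani. Inapproximability results for approximate Nash equilibria. arXiv:1608.03574.

[14] X. Deng, D. Li and H. Li. The search-and-mix paradigm in approximate Nash equilibrium algorithms. arXiv:2310.08066.

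[15] T. Feder, H. Nazerzadeh and A. Saberi. Approximating Nash equilibria using small-support strategies. EC, 2007.

[16] I. Gilboa and E. Zemel. Nash and correlated equilibria: some complexity considerations. *Games and Economic Behavior*, 1989.

[17] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

[18] D. Li and H. Li. A simple algorithm breaking the 1/3 barrier for approximate Nash equilibria in bimatrix games. arXiv:2610.05317.

[19] R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. EC, 2003.

[20] P. Manurangsi and A. Rubinstein. Inapproximability of VC dimension and Littlestone's dimension. arXiv:1705.09517.

[21] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 2010.

[22] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC, 2008.

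[23] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. arXiv:1606.04550.

## Appendix A Missing proofs

### A.1 Proof of Proposition 3.6

(1) For scalar instances of the subtree at $v$, say that $a'$ *$\varepsilon$-dominates* $a$ if
$$F_v[a']\le F_v[a]\qquad\text{and}\qquad F_v[(a')^p]\ge F_v[a^p]-\varepsilon\quad\text{for all }p.$$
We claim that one can compute sizes for the index sets, depending only on the subtree and $\varepsilon$, such that every scalar instance is $\varepsilon$-dominated by one with these sizes.

We use induction. A leaf needs no change. At a gate, apply the claim to the children with accuracy $\varepsilon/L_\varphi$.

At a quantifier, first replace the child instance at each index by an $\varepsilon/3$-dominating instance of fixed size. These instances are points of a fixed-dimensional cube. Divide the cube into $B$ cells of side at most $\varepsilon/(3\Lambda)$. Replace all child instances in a cell by the one among them with the least value. This loses at most another $\varepsilon/3$ and leaves at most $B$ distinct child instances.

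- For Max and Min, keep each distinct instance, and repeat some to reach exactly $B$ indices.
- For Avg, use $B'=\lceil3B/\varepsilon\rceil$ indices. Round the frequencies down to multiples of $1/B'$, and give the remaining mass to a child instance of least value. This mass is at most $\varepsilon/3$, and $F_v$ does not increase.

This proves the claim.

Restricting (1) to these sizes thus changes it by at most $\varepsilon$, uniformly in $c$. The restricted value is definable over the reals with rational coefficients, so quantifier elimination computes it. It is also the maximum of a continuous function over the compact set $\{a:F[a]\le c\}$. Hence it is nondecreasing and right-continuous in $c$. Both properties pass to the uniform limit $\Gamma_F$.

(2) Let $\hat a$ be a scalar instance with $F[\hat a]\le c$. At every Min node, in every context, keep only a minimizing index. This preserves the values of all remaining nodes and does not decrease any $F[\hat a^p]$.

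Now obtain a point instance $a$ by keeping, at each Max node, an index that attains the maximum for $\hat a$. For a given $p$, obtain $b$ by keeping instead an index that attains the maximum for $\hat a^p$. Then $F[a]\le c$, $b\preceq a$ and $F[b^p]=F[\hat a^p]$. So $\Gamma_F(c)$ is at most the stated value.

Conversely, let $a$ be a point instance with $F[a]\le c$. For each topmost Max node $v$, consider the point instances $b$ of its subtree with $F_v[b]\le F_v[a]$. Let the index of $v$ range over a finite $\varepsilon$-net contained in this set. Keep all other index sets singletons, and keep the remaining leaves as in $a$. The resulting instance $\hat a$ satisfies $F[\hat a]\le c$ and
$$F[\hat a^p]\ge\max_{b\preceq a}F[b^p]-\Lambda\varepsilon\qquad\text{for every }p.$$
Let $\varepsilon\to0$. ∎

### A.2 Proof of Lemma 5.1

A Label Cover instance consists of a bipartite graph $(A,B,E)$, an alphabet, and a constraint for each edge on the labels of its endpoints. We use the following theorem of Moshkovitz and Raz [21], in the form stated in [20, Theorem 10].

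**Theorem A.1.** *For every fixed $\nu>0$, 3SAT with $m$ variables and $O(m)$ clauses reduces in polynomial time to biregular Label Cover with $|A|,|B|,|E|=m^{1+o(1)}$ and an alphabet of constant size. Satisfiable formulas give satisfiable instances. For unsatisfiable formulas, every labeling satisfies at most $\nu|E|$ edges.*

Take $\nu=\sigma/4$. By biregularity, the maximum degree $d$ is $m^{o(1)}$. Let $N$ be the largest prime with $N^2\le\sigma|E|/(16d)$. Then $N=m^{1/2+o(1)}$, and $\lambda:=|E|/N^2\ge16d/\sigma$.

For large $m$ we have $|A|,|B|\le N^3$. Number the vertices of $A$ consecutively from zero, and write $v=v_0+v_1N+v_2N^2$ in base $N$. Define
$$g(v)=v_0+r_1v_1+r_2v_2+r_0\pmod N,$$
where $r_0,r_1,r_2$ are independent uniform residues. Every fiber of $g$ has at most $\lceil|A|/N\rceil$ vertices. Each $g(v)$ is uniform. For $v\ne v'$ and any $h$, we have $\Pr[g(v)=g(v')=h]\le N^{-2}$. Define $g'$ on $B$ in the same way, independently of $g$.

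The *cell* $(h,h')$ is the set of edges from $g^{-1}(h)$ to $g'^{-1}(h')$. Its expected size is $\lambda$. For two edges with no common endpoint, the events of lying in the cell have nonpositive covariance. So the variance of its size is at most $2d\lambda$.

Call a cell *small* if it has fewer than $\lambda/2$ edges. By Chebyshev's inequality, a cell is small with probability at most $8d/\lambda\le\sigma/2$. Try all $N^6$ pairs $(g,g')$, and fix one with at most $\sigma N^2/2$ small cells.

Let $W_h$ be the set of labelings of $g^{-1}(h)\cup g'^{-1}(h)$, tagged with $h$. Declare $w\in W_h$ and $w'\in W_{h'}$ compatible if both of the following hold.

- Every edge of cell $(h,h')$ is satisfied by the $A$-labels of $w$ and the $B$-labels of $w'$.
- Every edge of cell $(h',h)$ is satisfied by the $A$-labels of $w'$ and the $B$-labels of $w$.

This relation is symmetric and can be constructed in time $2^{m^{1/2+o(1)}}$. If the formula is satisfiable, the restrictions of a satisfying labeling give the elements $w_h^*$.

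Otherwise, given the elements $w_h$ and $w'_h$, label $A$ according to the former and $B$ according to the latter. Each compatible pair whose cell is not small accounts for at least $\lambda/2$ satisfied edges. At most $\nu\lambda N^2$ edges are satisfied, so there are at most $2\nu N^2=\sigma N^2/2$ such pairs. Adding the small cells gives the bound $\sigma N^2$. ∎
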